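# Stabilizing Average-Reward Off-Policy TD through the Reward-Rate Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning can diverge when it combines off-policy data with function approximation. Emphatic weighting prevents this under discounting, but for average reward it was conjectured that no trace decay $\beta<1$ is enough. We prove the conjecture and show that a scalar correction to the reward-rate estimate supplies the missing stability. The correction is built from past TD errors, and it introduces a bias that fades with the age of those errors. Our main theorem determines exactly how old they can be. A correction that ignores errors less than $m$ steps old can stabilize differential ETD($\beta$) for all MDPs, policies and linear features if and only if
$$\beta\ge\cos^2\frac{\pi}{m+1}.$$
Necessity holds even for nonlinear corrections tailored to the MDP. For sufficiency we give an explicit filter with $O(m)$ scalars, prove almost sure convergence, and bound the error of the limit. We also give a sharp condition under which ordinary off-policy differential TD, with a constant reward-rate step size, converges for all features.

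## 1 Introduction

An agent that learns about many policies from one stream of experience must learn off-policy. With linear function approximation, the resulting TD updates can diverge (Baird, 1995).

The established remedies fall into three groups. Density-ratio methods learn a correction to the state distribution and need a function class that represents it (Hallak & Mannor, 2017; Liu et al., 2018). Gradient methods learn a second weight vector and reach the off-policy TD fixed point, which can be arbitrarily poor (Kolter, 2011). Emphatic TD (ETD) reweights updates by a scalar trace (Sutton, Mahmood, & White, 2016; Yu, 2015). With discount factor $\gamma$, it is stable when the trace decay satisfies $\beta>\gamma^2$ (Hallak et al., 2016).

That condition leaves no room in the average-reward setting. There, off-policy differential TD has been analyzed in the tabular case (Wan, Naik, & Sutton, 2021; Blaser, Wang, & Zhang, 2026; Antrobius & Zhang, 2026), and gradient methods handle linear features (Zhang et al., 2021). He, Wan, and Mahmood (2022) introduced emphatic methods for this setting. Their undecayed trace, developed further by He et al. (2023), has the on-policy expected update but very high variance. Their best-performing algorithm was differential ETD($\beta$) with $\beta<1$. They conjectured that it is unstable on some MDP for every $\beta$, and asked for convergence conditions and bias bounds. They also found an example in which changing only the reward-rate update turns an unstable algorithm into a stable one. This paper determines how far that observation can be taken.

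We make three contributions. First, we prove the conjecture, and show that it persists under any reward-rate correction that is too delayed. Second, we show that timely corrections stabilize every problem. For moderate importance sampling ratios, a constant reward-rate step size in ordinary differential TD is enough. For arbitrary ratios, we construct a filter that matches the impossibility result exactly. Third, we bound the error of the limit. As $\beta\to1$ the limit approaches the on-policy solution. On representable problems its bias is $\exp(-\Omega((1-\beta)^{-1/2}))$, and no filter that stabilizes every problem improves the order of this exponent.

Several ingredients are borrowed. For $m=1$, our expected update is Baird's (1995) residual gradient without double sampling. The bound $\beta C<1$ in (2) is the basic estimate of Sutton et al. (2016) and Hallak et al. (2016). We use storage functions (Willems, 1972) and positive-real filters, which are classical in recursive estimation (Ljung, 1977). The cosine constant is that of Fejér's (1916) extremal problem for nonnegative trigonometric polynomials.

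## 2 Background

### Problem formulation

A *problem* consists of a finite MDP with transition function $P$ and reward $r(s,a)$, a target policy $\pi$, a behavior policy $\mu$, and features $\boldsymbol\phi(s)\in\mathbb R^d$. The behavior chain is irreducible and the target chain is unichain, with stationary distributions $\boldsymbol d_\mu$ and $\boldsymbol d_\pi$. We assume $\mu(a|s)>0$ whenever $\pi(a|s)>0$. We write $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$ and $\rho_{s:t}=\rho_s\cdots\rho_t$, and let $\rho_{\max}$ be the largest ratio. In numerical expressions, $\pi$ is the usual constant.

The parameter $\boldsymbol u=(\bar R,\boldsymbol\theta)$ estimates the reward rate $r(\pi)$ and the differential value function $v_\pi\approx\boldsymbol\Phi\boldsymbol\theta$. On a transition $(s,a,s')$, its TD error is
$$\delta_{\boldsymbol u}=r(s,a)-\boldsymbol x^\top\boldsymbol u,\qquad \boldsymbol x=\big(1,\ \boldsymbol\phi(s)-\boldsymbol\phi(s')\big).$$
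We assume that the vectors $\boldsymbol x$ of the transitions possible under $\pi$ span $\mathbb R^{d+1}$. For an irreducible target chain, this is the usual requirement that $\boldsymbol\Phi$ has independent columns whose span excludes the nonzero constants.

### Differential ETD($\beta$) with a baseline

Let $\beta\in[0,1)$, $\eta>0$, and $\alpha_t=\alpha/(t+t_0)$ with $\alpha,t_0>0$. We study the update
$$
\begin{aligned}
\boldsymbol\theta_{t+1}&=\boldsymbol\theta_t+\alpha_t(\rho_tF_t\delta_t-B_t)\boldsymbol\phi_t,\\
\bar R_{t+1}&=\bar R_t+\alpha_t\eta\rho_tF_t\delta_t,\\
\delta_t&=R_{t+1}-\bar R_t+\boldsymbol\phi_{t+1}^\top\boldsymbol\theta_t-\boldsymbol\phi_t^\top\boldsymbol\theta_t,\\
F_{t+1}&=\beta\rho_tF_t+1-\beta,\qquad F_0=1-\beta.
\end{aligned}\tag{1}
$$
With $B_t=0$, this is differential ETD($\beta$) with its trace scaled by $1-\beta$. If also $\beta=0$, it is off-policy differential TD. The scalar *baseline* $B_t$ is computed from the past. In expectation, subtracting it amounts to using the reward-rate estimate $\bar R_t+B_t/F_t$ in the value update.

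A baseline has *delay* $m\ge1$ if it is a time-invariant function of
$$(\rho_s)_{s<t}\quad\text{and}\quad(\rho_s\delta_s)_{s\le t-m}.$$
The function may be nonlinear and may depend on the problem. A long delay is desirable because the noise in recent TD errors is correlated with $\boldsymbol\phi_t$ and therefore biases the update.

The *expected update* $\boldsymbol h(\boldsymbol u)$ is the mean increment per unit step size when $\boldsymbol u$ is frozen and the process is stationary. We require $B_t$ to be integrable in this regime. An algorithm is *stable* if $\dot{\boldsymbol u}=\boldsymbol h(\boldsymbol u)$ has a globally attracting equilibrium. For $\boldsymbol h(\boldsymbol u)=\boldsymbol b-\boldsymbol A\boldsymbol u$, this means that all eigenvalues of $\boldsymbol A$ have positive real parts.

In stationarity, the trace weights states by $f(s)=d_\mu(s)\mathbb E[F_t\mid S_t=s]$. This is a positive probability vector, and the trace recursion gives $\boldsymbol f=\beta\boldsymbol P_\pi^\top\boldsymbol f+(1-\beta)\boldsymbol d_\mu$. Define $C=\max_s(\boldsymbol P_\pi^\top\boldsymbol f)(s)/f(s)$. Then
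$$\beta C<1\qquad\text{and}\qquad 1\le C\le\rho_{\max}.\tag{2}$$
The first inequality holds because $\boldsymbol d_\mu>0$. For the last, multiply $\boldsymbol P_\pi^\top\boldsymbol d_\mu\le\rho_{\max}\boldsymbol d_\mu$ by the nonnegative matrix $(1-\beta)(\boldsymbol I-\beta\boldsymbol P_\pi^\top)^{-1}$.

## 3 Instability under a delayed baseline

### The ladder

The *ladder* of height $n$ has states $(i,\sigma)$, with $1\le i\le n$ and $\sigma=\pm1$, and a top state. There are two actions.

- *Climb* moves $(i,\sigma)$ to $(i+1,\sigma)$, moves $(n,\sigma)$ to the top, and leaves the top in place.
- *Restart* moves any state to $(1,\sigma)$ with a fresh fair sign $\sigma$.

The target policy always climbs, and the behavior policy climbs with probability $\mu_0\in(0,1)$. All rewards are zero. The single feature is $\sigma v_i$ at $(i,\sigma)$ and zero at the top. We set $v_i=0$ for $i>n$.

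Let $f_i$ be the total weight of level $i$. Then $f_0=0$ and
$$f_i=\beta f_{i-1}+(1-\beta)(1-\mu_0)\mu_0^{i-1}.$$
For $\beta=0$ we have $f_i/f_1=\mu_0^{i-1}$. For $\beta>0$ we have $f_i/f_1\to\beta^{i-1}$ as $\mu_0\to0$.

### A delayed baseline cannot see the sign

Take $n=m$ and any baseline of delay $m$. Condition on all actions, which are independent of the signs. If $S_t$ is on level $i\le m$, its sign was drawn by a restart at step $t-i$, where $\rho_{t-i}=0$. No $\rho_s\delta_s$ with $s\le t-m\le t-i$ depends on that sign, and neither does $F_t$. Hence $\mathbb E[B_t\phi_t]=\mathbb E[\rho_tF_t\phi_t]=0$. Whatever the baseline and $\bar R$ are, the expected update of $\theta$ is $-K\theta$, where
$$K=\sum_{i=1}^mf_iv_i(v_i-v_{i+1}).$$

Suppose that $f_i\propto\varrho^{-2i}$. Choose $v_i=\varrho^iy_i$ with $y_i=\sin\frac{i\pi}{m+1}$. Since $y_{i-1}+y_{i+1}=2y_i\cos\frac\pi{m+1}$,
$$K\ \propto\ \sum_{i=1}^m(y_i^2-\varrho y_iy_{i+1})=\Big(1-\varrho\cos\frac\pi{m+1}\Big)\sum_{i=1}^my_i^2.\tag{3}$$
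For $\beta=0$ this applies with $\varrho^2=1/\mu_0=\rho_{\max}$, which can be any number above one. For $\beta>0$ it applies in the limit $\mu_0\to0$ with $\varrho^2=1/\beta$. We have proved the following.

**Proposition 1.** *If $\beta<\cos^2\frac\pi{m+1}$, there is a problem with one feature on which Update (1) is unstable for every $\eta$ and every baseline of delay $m$. If $\beta=0$ and $\bar\rho\cos^2\frac\pi{m+1}\ge1$, there is such a problem with $\rho_{\max}=\bar\rho$.*

The zero baseline has every delay. So for each $\beta<1$, the $\boldsymbol A$ matrix of differential ETD($\beta$) has an eigenvalue $K<0$ on a tall enough ladder. By continuity, instability persists if the target policy restarts with a small probability, which makes its chain irreducible. This proves the conjecture of He et al. (2022).

## 4 Stabilization through the reward-rate estimate

### Differential TD with a constant reward-rate step size

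The stabilizing mechanism is already present in ordinary differential TD. Let the value step size decay while the reward-rate step size stays at $\kappa>0$:
$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha_t\rho_t\delta_t\boldsymbol\phi_t,\qquad \bar R_{t+1}=\bar R_t+\kappa\rho_t\delta_t.\tag{4}$$
Now $\bar R_t$ keeps fluctuating, so the expected update $\boldsymbol b-\boldsymbol A\boldsymbol\theta$ is defined by freezing only $\boldsymbol\theta$. Assume in this subsection that all ratios are positive, and define
$$\Gamma=\inf_{0<p<1/\rho_{\max}}\Gamma_p,\qquad \Gamma_p=\max_s\mathbb E_\mu\left[\frac{(1-\kappa\rho_t)^2}{4p\rho_t(1-p\rho_t)}\ \middle|\ S_t=s\right].$$

Suppose $\Gamma_p<1$. To compute $\boldsymbol A$, set the rewards to zero. Put $e_t=(\boldsymbol\phi_{t+1}-\boldsymbol\phi_t)^\top\boldsymbol\theta$ and $y_t=\bar R_t/\kappa$. Then
$$y_{t+1}=(1-\kappa\rho_t)y_t+\rho_te_t,\qquad \rho_t\delta_t=y_{t+1}-y_t.$$
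The denominator in $\Gamma_p$ is at most one, so $\mathbb E[(1-\kappa\rho_t)^2\mid S_t]\le\Gamma_p$. Thus $y_t$ has a square-integrable stationary version. Stationarity gives
$$\boldsymbol\theta^\top\boldsymbol A\boldsymbol\theta=-\mathbb E[\boldsymbol\phi_t^\top\boldsymbol\theta\,(y_{t+1}-y_t)]=\mathbb E[e_ty_{t+1}].$$
Eliminating $e_t$ and completing the square,
$$e_ty_{t+1}-py_{t+1}^2=\frac{1-p\rho_t}{\rho_t}y_{t+1}^2-\frac{1-\kappa\rho_t}{\rho_t}y_ty_{t+1}\ \ge\ -\frac{(1-\kappa\rho_t)^2}{4\rho_t(1-p\rho_t)}y_t^2.\tag{5}$$
Since $y_t$ is known before $A_t$ is drawn, $\boldsymbol\theta^\top\boldsymbol A\boldsymbol\theta\ge p(1-\Gamma_p)\mathbb E[y_t^2]$. This is positive for $\boldsymbol\theta\ne0$, because $y\equiv0$ would force $e\equiv0$. Appendices A and B complete the proof of the next result.

**Proposition 2.** *If $\Gamma<1$, then $\boldsymbol A$ is positive definite and $\boldsymbol\theta_t\to\boldsymbol A^{-1}\boldsymbol b$ almost surely under Update (4).*

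*Conversely, fix $\kappa$ and a finitely supported law of $\rho>0$ with $\mathbb E\rho=1$ and $\mathbb E(1-\kappa\rho)^2<1$. If $\Gamma>1$, there is a problem with one feature, and with this ratio law in every state, on which $\boldsymbol A<0$.*

For example, suppose $|\rho_t-1|\le\epsilon$ with $0<\epsilon\le3/4$, and take $\kappa=\epsilon^2$. Then
$$\Gamma_{1/2}\le\frac{(1-\epsilon^2)^2+\epsilon^6}{1-\epsilon^2}<1.$$
So the value weights converge for all dynamics and features, however slowly the chains mix and however different $\boldsymbol d_\mu$ and $\boldsymbol d_\pi$ are. The two-state counterexamples of He et al. (2022) have ratios $2/3$ and $3/2$, so $\kappa=1/4$ works for them.

### Filtered baselines

To handle arbitrary ratios and to introduce a delay, we return to Update (1). A *filter* is an absolutely summable real sequence $(k_j)_{j\ge1}$. It defines the baseline
$$B_t=\sum_{j\ge1}k_j\,\rho_{t-j:t-1}F_{t-j}\delta_{t-j},\tag{6}$$
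where the online algorithm omits terms with negative time indices. The baseline has delay $m$ if $k_j=0$ for $j<m$. Put
$$k(z)=\sum_{j\ge1}k_jz^j,\qquad G(z)=\frac{1-k(z)}{1-z}=\sum_{j\ge0}g_jz^j.$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the distribution $\nu(s,a,s')=f(s)\pi(a|s)P(s'|s,a)$ on transitions. For a function $w$ of a transition, define
$$\bar w(s)=\mathbb E_\nu[w\mid S=s],\qquad(\mathsf Tw)(s,a,s')=\bar w(s').$$
By Jensen's inequality,
$$\|\mathsf Tw\|^2=\sum_s(\boldsymbol P_\pi^\top\boldsymbol f)(s)\,\bar w(s)^2\le C\|w\|^2.\tag{7}$$

We identify a function of a state with a function of the first coordinate of a transition. Then $\mathsf T^j\boldsymbol\phi=(\boldsymbol P_\pi^{j-1}\boldsymbol\phi)(s')$. The ratios in (6) convert the intervening actions to the target policy, so $\mathbb E[B_t\boldsymbol\phi_t]=\langle\delta_{\boldsymbol u},k(\mathsf T)\boldsymbol\phi\rangle$. If $\sum_j|g_j|<\infty$, the expected update of $\boldsymbol\theta$ is therefore
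$$\langle\delta_{\boldsymbol u},(I-k(\mathsf T))\boldsymbol\phi\rangle=\langle\delta_{\boldsymbol u},G(\mathsf T)(I-\mathsf T)\boldsymbol\phi\rangle.\tag{8}$$
The expected update of $\bar R$ is $\eta\langle\delta_{\boldsymbol u},1\rangle$, and $G(\mathsf T)1=G(1)$. When $G(1)\neq0$, these combine into
$$\boldsymbol h(\boldsymbol u)=\operatorname{diag}\big(\eta/G(1),\boldsymbol I\big)\,\langle\delta_{\boldsymbol u},G(\mathsf T)\boldsymbol x\rangle.\tag{9}$$
It remains to make $G(\mathsf T)$ positive definite, subject to the delay constraint $g_0=\dots=g_{m-1}=1$.

### The cosine filter

Let $\vartheta=\pi/(m+1)$ and $c=\cos\vartheta$. For $m\ge2$, the *cosine filter* is
$$k(z)=\frac{c^{m-1}z^m}{Q(z)},\qquad Q(z)=\sum_{i=0}^{m-1}c^{i-1}\cos\big((i+1)\vartheta\big)z^i.$$
For $m=1$ it is $k(z)=z$. Its baseline is computed with $O(m)$ scalars by
$$B_t=c^{m-1}\rho_{t-m:t-1}F_{t-m}\delta_{t-m}-\sum_{i=1}^{m-1}c^{i-1}\cos\big((i+1)\vartheta\big)\rho_{t-i:t-1}B_{t-i},\tag{10}$$
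with $0^0=1$. For instance, $m=2$ gives $B_t=\frac12\rho_{t-1}(B_{t-1}+\rho_{t-2}F_{t-2}\delta_{t-2})$.

**Lemma 1.** *The cosine filter satisfies $k(1)=1$, $G(1)>0$, $|g_j|\le2c^j$ and $|k_j|\le4c^{j-1}$. Suppose $q=c\sqrt C<1$, and let $\Lambda=(1+q)/(1-q)$. Then for every $w$,*
$$\langle w,G(\mathsf T)w\rangle\ge\Lambda^{-1}\max\{\|w\|,\|G(\mathsf T)w\|\}^2.\tag{11}$$

*Proof.* For $m=1$ we have $G=1$, and the claims are immediate. Let $m\ge2$ and $\zeta=cz$. The three-term recurrence for cosines and $\cos((m+1)\vartheta)=-1$ give
$$(1-2c\zeta+\zeta^2)Q(z)=1-\zeta^{m+1}-(\zeta-\zeta^m)/c=:D.$$
It follows that $1-k(z)=(1-z)(1+\zeta^{m+1})/D$, so $1/G=D/(1+\zeta^{m+1})$.

For $l=0,\dots,m$, set
$$\omega_l=(2l+1)\vartheta,\qquad a_l=\frac{1-\cos(\omega_l)/c}{m+1}.$$
The weights $a_l$ are nonnegative, because $\cos\omega_l\le\cos\vartheta$. The average of $e^{in\omega_l}$ over $l$ equals $(-1)^{n/(m+1)}$ if $m+1$ divides $n$, and zero otherwise. Expanding in powers of $\zeta$ therefore gives, for $|\zeta|<1$,
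$$\sum_{l=0}^ma_l\frac{1+\zeta e^{i\omega_l}}{1-\zeta e^{i\omega_l}}=\frac{1-\zeta^{m+1}}{1+\zeta^{m+1}}-\frac1c\cdot\frac{\zeta-\zeta^m}{1+\zeta^{m+1}}=\frac1{G(z)}.$$
The left side has positive real part. Hence $G$ and $1/G$ are both analytic with positive real part on $|z|<1/c$, and both equal one at zero. In particular, $G(1)>0$ and $k(1)=1$.

Herglotz's theorem (see Duren, 1983) states that every such function $H$ has the form
$$H(z)=\int\frac{1+cze^{i\omega}}{1-cze^{i\omega}}\,\mathfrak m(d\omega)$$
for a probability measure $\mathfrak m$. Taking $H=G$ gives $|g_j|\le2c^j$, and so $|k_j|=|g_{j-1}-g_j|\le4c^{j-1}$.

On the complexified space, $U=ce^{i\omega}\mathsf T$ has norm at most $q$ by (7). Writing $w=(I-U)y$,
$$\operatorname{Re}\langle w,(I+U)(I-U)^{-1}w\rangle=\|y\|^2-\|Uy\|^2\ge\frac{1-q^2}{(1+q)^2}\|w\|^2.$$
Integrating over $\omega$ gives $\langle w,H(\mathsf T)w\rangle\ge\Lambda^{-1}\|w\|^2$. Apply this with $H=G$ to $w$, and with $H=1/G$ to $G(\mathsf T)w$. ∎

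Take $w=\boldsymbol x^\top\boldsymbol u$ in (11). By (9), $\boldsymbol A$ is a positive diagonal matrix times a positive definite matrix, so it is stable by Lyapunov's criterion. By (2), the condition $q<1$ holds if $\beta\ge c^2$ or if $\rho_{\max}c^2<1$. Appendix A shows that stability implies almost sure convergence, although the baseline contains TD errors computed with old parameters. Together with Proposition 1, this proves our main result.

**Theorem 1.** *Let $m\ge1$ and $\eta>0$.*

*(a) Differential ETD($\beta$) can be made stable on every problem by a baseline of delay $m$ if and only if*
$$\beta\ge\cos^2\frac\pi{m+1}.$$

*(b) Let $\bar\rho\ge1$. Off-policy differential TD can be made stable on every problem with $\rho_{\max}\le\bar\rho$ by a baseline of delay $m$ if and only if*
$$\bar\rho\,\cos^2\frac\pi{m+1}<1.$$

*Whenever the respective condition holds, the single baseline (10) works for all these problems. The iterates of Update (1) then converge almost surely, from every initial value and without projection, to the unique zero $\boldsymbol u^*$ of (9).*

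Thus $\beta=1/4$, $1/2$ and $0.9$ permit delays $2$, $3$ and $8$. As $\beta\to1$, the longest delay is asymptotic to $\pi/\sqrt{1-\beta}$. In case (b), the update at any fixed $\boldsymbol u$ also has finite variance: since $\mathbb E[\rho_t^2\mid S_t]\le\bar\rho$, the $j$th term of (6) has $L^2$ norm $O(c^{j-1}\bar\rho^{j/2})$, which is summable.

## 5 The point of convergence

Throughout this section, the cosine filter is used with $q<1$, except in Proposition 4(b).

### An error bound for all features

The function $\bar\delta_{\boldsymbol u}$ is the Bellman error of $\boldsymbol u$. Let
$$\xi_{\boldsymbol u}=\mathbb E_\nu[\delta_{\boldsymbol u}\mid S,S']-\bar\delta_{\boldsymbol u}(S)$$
be the noise due to the next state, and let $\operatorname{sd}$ denote standard deviation under $\boldsymbol f$.

**Proposition 3.** *For every $\boldsymbol u$,*
$$\|\delta_{\boldsymbol u^*}-\delta_{\boldsymbol u}\|\le\Lambda\big(\|\bar\delta_{\boldsymbol u}\|+\varepsilon\|\xi_{\boldsymbol u}\|\big)$$
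*with $\varepsilon=1$. If $\operatorname{sd}(\boldsymbol P_\pi^jv)\le M\lambda^j\operatorname{sd}(v)$ for all $v$ and $j\ge0$, where $\lambda<1$, the bound also holds with*
$$\varepsilon=\frac{4M\sqrt C}{(1-\lambda)^2}\lambda^{m-1}.$$

*Proof.* Let $w=\delta_{\boldsymbol u}-\delta_{\boldsymbol u^*}=\boldsymbol x^\top(\boldsymbol u^*-\boldsymbol u)$ and $v=\boldsymbol\Phi(\boldsymbol\theta^*-\boldsymbol\theta)$. Then
$$G(\mathsf T)w=G(1)(\bar R^*-\bar R)+v(S)-\psi(S'),\qquad\psi=\sum_{j\ge m}k_j\boldsymbol P_\pi^{j-1}v.$$
This is a function of $(S,S')$, and it is orthogonal to $\delta_{\boldsymbol u^*}$ by (9). With $N=\max\{\|w\|,\|G(\mathsf T)w\|\}$, Lemma 1 gives
$$N^2/\Lambda\le\langle\bar\delta_{\boldsymbol u},G(\mathsf T)w\rangle+\langle\xi_{\boldsymbol u},G(\mathsf T)w\rangle.$$
The Cauchy–Schwarz inequality proves the first claim.

For the second, $\xi_{\boldsymbol u}$ is orthogonal to all functions of $S$. So by (7), the last inner product is at most $\sqrt C\,\|\xi_{\boldsymbol u}\|\operatorname{sd}(\psi)$. The function $(\boldsymbol I-\boldsymbol P_\pi)v$ differs from $\bar w$ by a constant, so its standard deviation is at most $N$. Telescoping,
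$$\operatorname{sd}(\boldsymbol P_\pi^{j-1}v)\le\sum_{i\ge j-1}\operatorname{sd}\big(\boldsymbol P_\pi^i(\boldsymbol I-\boldsymbol P_\pi)v\big)\le\frac{M\lambda^{j-1}}{1-\lambda}N.$$
Sum over $j\ge m$ using $|k_j|\le4$. ∎

In particular,
$$\|\bar\delta_{\boldsymbol u^*}\|\le\inf_{\boldsymbol u}\big\{(1+\Lambda)\|\bar\delta_{\boldsymbol u}\|+\Lambda\varepsilon\|\xi_{\boldsymbol u}\|\big\},$$
and the reward-rate error is $r(\pi)-\bar R^*=\boldsymbol d_\pi^\top\bar\delta_{\boldsymbol u^*}$. Strictly inside the thresholds of Theorem 1, $\Lambda$ is bounded in terms of $(m,\beta)$ or $(m,\bar\rho)$ alone.

If $v_\pi$ is representable up to a constant, only the noise term remains. It vanishes when the target chain is deterministic, and otherwise it carries the mixing factor $\lambda^{m-1}$.

### The optimal order of the bias

The next result is proved in Appendix C.

**Proposition 4.** *(a) Fix a problem whose target chain is irreducible and aperiodic. Let $\beta\to1$ with $m+1=\lfloor\pi/\sqrt{2\log(1/\beta)}\rfloor$. Then $\boldsymbol u^*$ converges to the on-policy differential TD solution. If $v_\pi$ is representable up to a constant, the distance is eventually at most $\exp(-K_1/\sqrt{1-\beta})$, where $K_1>0$ depends on the problem.*

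*(b) There is an absolute constant $K_2$ with the following property. Suppose $\beta\ge1/4$ and a filter makes Update (1) stable on every problem. Then its limit has error at least $\exp(-K_2/\sqrt{1-\beta})$ on some representable two-state problem whose second eigenvalue lies in $[0,1/4]$.*

### Changing features

Inequality (11) does not involve the features. It therefore applies when they change along the expected dynamics, as when the hidden layers of a network are trained. Let $V=\frac12(G(1)\bar R^2/\eta+\|\boldsymbol\theta\|_2^2)$ and $w=\boldsymbol x^\top\boldsymbol u=r-\delta_{\boldsymbol u}$. By (9) and (11),
$$\dot V=\langle r-w,G(\mathsf T)w\rangle\le\frac\Lambda2\|r\|^2-\frac1{2\Lambda}\|w\|^2.$$
Hence the long-run average of $\|r-\delta_{\boldsymbol u}\|^2$ is at most $\Lambda^2\|r\|^2$, however the features move.

## 6 Conclusions and future work

A decaying emphatic trace cannot by itself stabilize average-reward TD. A scalar correction to the reward-rate estimate can, provided that it arrives soon enough. Theorem 1 gives the exact deadline, and one explicit filter meets it for all MDPs and features. The price is a bias, whose optimal order among filters is given by Proposition 4.

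Several questions remain. Our impossibility results concern the expected update. Our convergence results use step sizes of order $1/t$ and give no finite-sample rate. For $\beta>0$, the updates can have infinite variance, as those of ETD can. Finally, Theorem 1(b) is a worst-case statement over ratio laws, and Proposition 2 suggests that stochastic target policies permit longer delays.

## A Almost sure convergence

We use a pathwise argument in the spirit of Györfi (1980), extended to updates that depend on old iterates. Say that a sequence has *mean* $X$ if its Cesàro averages converge to $X$.

**Lemma 2.** *Let $\alpha_t=\alpha/(t+t_0)$ and*
$$u_{t+1}=u_t+\alpha_t\sum_{j=0}^t(b_{t,j}-A_{t,j}u_{t-j}).$$
*Assume the following.*

1. *For each $j$, the sequences $A_{t,j}$ and $b_{t,j}$ have means $A_j$ and $b_j$.*
2. *For each $J\ge0$, the sum $\sum_{j\ge J}(|A_{t,j}|+|b_{t,j}|)$ is bounded by a sequence with finite mean $W_J$, and $W_J\to0$.*
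3. *The matrix $A=\sum_jA_j$ is stable.*

*Then $u_t\to A^{-1}\sum_jb_j$.*

*Proof.* The first two assumptions give $\sum_{j\ge J}(|A_j|+|b_j|)\le W_J$. After translating $u$, we may assume $\sum_jb_j=0$. Choose a Lyapunov norm in which $|I-sA|\le1-\gamma s$ for some $\gamma>0$ and all small $s>0$. Below, $K$ denotes constants independent of $s$ and $n$.

Fix a small $s$. Let $t_n=\lceil e^{ns/\alpha}\rceil$, and call $[t_n,t_{n+1})$ the $n$th window. If $X_t$ has mean $X$, summation by parts gives
$$\sum_{t_n\le t<t_{n+1}}\alpha_tX_t\to sX.\tag{12}$$
Let $U_n=1+\max_{t\le t_n}|u_t|$. The path of $u$ in window $n$ has length at most $(sW_0+o(1))U_{n+1}$. So for large $n$, we have $U_{n+1}\le2U_n$, and the path over windows $n-1$ and $n$ has length at most $KsU_n$.

Choose $J$ with $W_J\le s$, and sum the updates over window $n$. For large $n$, the terms with $j\ge J$ contribute at most $Ks^2U_n$. For $j<J$, the index $t-j$ lies in window $n-1$ or $n$, so replacing $u_{t-j}$ by $u_{t_n}$ also costs at most $Ks^2U_n$. Applying (12) to the remaining sum gives, for all $n$ beyond some $n_0$,
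$$|u_{t_{n+1}}|\le(1-\gamma s)|u_{t_n}|+Ks^2U_n.\tag{13}$$

Let $V_n=\max\{U_{n_0},|u_{t_{n_0}}|,\dots,|u_{t_n}|\}$. Then $U_n\le1+V_n+KsU_n$, so $U_n\le4V_n$ for small $s$. By (13), $V_{n+1}=V_n$ once $4Ks\le\gamma$. Hence $U=1+\sup_t|u_t|$ is finite. Now (13) and the bound on path lengths give $\limsup_t|u_t|\le KsU$. Since $U$ does not depend on $s$, letting $s\to0$ finishes the proof. ∎

**Application to Theorem 1.** Since $\boldsymbol d_\mu>0$, it suffices to treat the stationary chain, which is ergodic and extends to negative times. The stationary trace is
$$\tilde F_t=(1-\beta)\sum_{i\ge0}\beta^i\rho_{t-i:t-1},$$
and it has expectation one. The difference $\tilde F_t-F_t$ is nonnegative with expectation $\beta^{t+1}$, so it tends to zero almost surely.

Updates (1) and (6) have the form in Lemma 2. The term $j=0$ is $\rho_tF_t\delta_t\,(\eta,\boldsymbol\phi_t)$, and the term $j\ge1$ is $-k_j\rho_{t-j:t-1}F_{t-j}\delta_{t-j}\,(0,\boldsymbol\phi_t)$. For fixed $j$, replacing $F$ by $\tilde F$ changes the coefficients by $o(1)$. Birkhoff's ergodic theorem then gives the first assumption, with means that sum to the expected update.

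For $j\ge1$, the coefficients are bounded by a constant times $|k_j|\rho_{t-j:t-1}\tilde F_{t-j}$. This is stationary with expectation $|k_j|$. Birkhoff's theorem applied to the tail sums gives the second assumption. The third was proved in Section 4.

**Application to Proposition 2.** Unroll the recursion for $\bar R_t$ in (4) and substitute it into the update of $\boldsymbol\theta_t$. The coefficients at lag $j\ge1$ are stationary and bounded by a constant times $\prod_{i=t-j+1}^{t-1}|1-\kappa\rho_i|$. This product has expectation at most $\Gamma_p^{(j-1)/2}$. The term containing $\bar R_0$ has summable expected norm, so it tends to zero almost surely and can be included in $b_{t,0}$. Birkhoff's theorem and Lemma 2 apply as above.

## B The converse in Proposition 2

Let the ratios be independent with the given law, and first treat $e_t$ as a freely chosen input. Call $p\ge0$ *attainable* if, over some finite horizon, there are inputs $e_t=e_t(y_0,\rho_0,\dots,\rho_t)$ such that
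$$\mathbb E\sum_te_ty_{t+1}\le-py_0^2\quad\text{for all }y_0.$$
The attainable numbers form an interval containing zero.

If $p<1/\rho_{\max}$ is attainable, prepend a step that achieves equality in (5). This shows that
$$\Psi(p)=\mathbb E\frac{(1-\kappa\rho)^2}{4\rho(1-p\rho)}$$
is attainable. We have $\Psi(p)\ge\Gamma p$, and $\Psi(0)>0$ because otherwise $\Psi\equiv0$. Since $\Gamma>1$, some $p>1/\rho_{\max}$ is attainable.

Now start at $y=0$, and prepend one more step with input $\mathbf 1\{\rho=\rho_{\max}\}$. The resulting inputs, of some horizon $n$, have expected total
$$Z\le\Pr(\rho=\rho_{\max})\,(\rho_{\max}-p\rho_{\max}^2)<0.$$

We realize these inputs in an MDP. There is one action for each value of $\rho$, with $\mu$ given by the law of $\rho$ and $\pi=\rho\mu$. The states include the tree of action sequences of length at most $n$. The feature of a node is the sum of the inputs along its path. From each leaf, a corridor of $L$ steps returns to the root regardless of the actions, and the feature returns linearly to zero along it. Both chains are irreducible, and every cycle takes $n+L$ steps.

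Take $\theta=1$ and let $\tau^2=\mathbb E(1-\kappa\rho)^2<1$. The inputs are bounded uniformly in $L$, and they are $O(1/L)$ in the corridors. So the stationary $y$ has $L^2$ norm $O(\tau^j+1/L)$ after $j$ corridor steps, and $O(1/L)$ at the root. Over one cycle, the corridor contributes $O(1/L)$ to $\mathbb E\sum_te_ty_{t+1}$, and the tree contributes $Z+O(1/L)$. Therefore $(n+L)\boldsymbol A=Z+O(1/L)$, which is negative for large $L$. ∎

## C Proof of Proposition 4

**Part (a).** The choice of $m$ gives $c\le e^{-\vartheta^2/2}\le\beta$. Hence $q\le\sqrt\beta$ and $\Lambda\le4/(1-\beta)$.

As $\beta\to1$, we have $\boldsymbol f\to\boldsymbol d_\pi>0$ and $m\to\infty$. Since $k(1)=1$, $|k_j|\le4$, and $k_j=0$ for $j<m$, geometric mixing gives $k(\mathsf T)\boldsymbol\phi\to\bar{\boldsymbol\phi}=\boldsymbol\Phi^\top\boldsymbol d_\pi$. By (8), the linear equations defining $\boldsymbol u^*$ converge to
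$$\mathbb E_\pi[\delta_{\boldsymbol u}]=0,\qquad\mathbb E_\pi[\delta_{\boldsymbol u}(\boldsymbol\phi-\bar{\boldsymbol\phi})]=0.$$
These are equivalent to the on-policy TD equations, which are nonsingular under our assumptions (Tsitsiklis & Van Roy, 1999). So the solutions converge.

In the representable case, apply Proposition 3 to the true parameter, whose Bellman error is zero. Since $\boldsymbol f\to\boldsymbol d_\pi>0$, the constants $M$ and $\lambda$ can be fixed, $C$ stays bounded, and $\mathbb E_\nu[\boldsymbol x\boldsymbol x^\top]$ is uniformly positive definite. The parameter error is thus $O(\lambda^{m-1}/(1-\beta))$. The claim follows from $m\sim\pi/\sqrt{2(1-\beta)}$.

**Part (b).** We first show that stability forces the filter to place some weight on short lags. Let $\varrho=\beta^{-1/2}\in(1,2]$. On any ladder, symmetry in the sign makes $\boldsymbol A$ diagonal. Stability, (8) and the limit $\mu_0\to0$ give
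$$\sum_i\beta^i(v_i-v_{i+1})\Big(v_i-\sum_{j\ge1}k_jv_{i+j}\Big)\ge0\tag{14}$$
for every finitely supported $v$.

With $w_i=v_i-v_{i+1}$, the left side of (14) equals $\sum_i\sum_{j\ge0}\beta^ig_jw_iw_{i+j}$. Taking $w_1=1$, $w_{1+j}=\pm1$ and all other entries zero gives $|g_j|\le2$. Hence $|k_j|\le4$, and $|k(z)|\le12$ for $|z|\le3/4$.

Next let $n=\lceil\pi\sqrt{2/(\varrho-1)}\rceil$, and take $v_i=\varrho^i\sin\frac{i\pi}{n+1}$ for $i\le n$. By (3) and the Cauchy–Schwarz inequality, (14) implies
$$(1+\varrho)\sum_{j<n}|k_j|\varrho^j\ge\varrho\cos\frac\pi{n+1}-1\ge\frac{\varrho-1}2.$$
Therefore
$$\sum_{j<n}2^j|k_j|\ge\frac{\varrho-1}6.\tag{15}$$

We now convert (15) into a bias. Consider the symmetric on-policy chain with two states, feature $\phi=\pm1$, second eigenvalue $\lambda\in[0,1/4]$, and reward $(1-\lambda)\phi$. Its true parameters are $\bar R=0$ and $\theta=1$. By (8), the limit satisfies $\bar R^*=0$ and
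$$\lambda(1-\theta^*)=k(\lambda)(\lambda+\theta^*).$$
Let $\epsilon$ be the supremum of $|1-\theta^*|$ over $\lambda\in[0,1/4]$. We may assume $\epsilon\le1/2$, and then $|k|\le\epsilon$ on $[0,1/4]$.

The two-constants theorem (Ransford, 1995) states that $\log|k|$ at an interior point is at most the average of its boundary bounds under harmonic measure. Apply it in the disc $|z|<3/4$ slit along $[0,1/4]$. Seen from the circle $|z|=1/2$, the slit has harmonic measure at least an absolute constant $\gamma_0>0$. Thus $|k|\le12\epsilon^{\gamma_0}$ on that circle, and Cauchy's estimate gives $|k_j|\le12\cdot2^j\epsilon^{\gamma_0}$. Substituting into (15),
$$4^{n+1}\epsilon^{\gamma_0}\ge\frac{\varrho-1}6.$$
Since $\varrho-1\ge(1-\beta)/2$, we conclude that $\log(1/\epsilon)=O((1-\beta)^{-1/2})$ with an absolute constant. ∎
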